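# Probabilities from Plausibility: An Ordinal Axiomatization of Nonatomic I.I.D. Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictor ranks theories by plausibility, given any report about finitely many cases. Gilboa and Schmeidler's combination axiom concerns the conjunction of reports. We impose it on their disjunction as well. Suppose that the order of cases is irrelevant, that favorable evidence is divisible, and that rankings are continuous weak orders that start from indifference. Suppose also that conflicting evidence never puts an intermediate theory last. We prove that, unless all rankings are trivial, these conditions hold if and only if theories are ranked by likelihood, with each theory a nonatomic probability distribution from which cases are drawn independently. The distributions are derived from the rankings, are unique, and are identified by reports about three cases. No diversity axiom is needed. When initial indifference is replaced by the possibility of balancing any three theories, conditional versions of the axioms characterize Bayesian ranking, with a positive, possibly improper prior that is unique up to scale.

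## 1 Introduction

The law of likelihood says that evidence favors the theory under which it was more probable (Hacking (1965)). The law takes for granted that theories come with probabilities. Gilboa and Schmeidler (2003, henceforth GS) proposed to reverse the order of explanation: start from judgments of plausibility, and derive both the probabilities and the law. Three examples show what their theorem leaves undone, and suggest how to complete it.

**Example 1:** Two analysts rank theories about a die. One adds log-probabilities over past rolls, and the other adds quadratic scores. Both satisfy the combination axiom of GS: a comparison that holds given each of two disjoint databases also holds given their union. The axiom does not tell us which analyst uses likelihood.

**Example 2:** A physician compares two theories about a drug. A patient's file is damaged, and admits two incompatible readings. Either reading would favor the first theory. She concludes that the file favors the first theory, without finding out which reading is right.

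**Example 3:** The physician hears that at least seven of ten patients recovered. This is not a list of cases. It says that one of many lists is the true one.

Under combination, order, Archimedean, and diversity axioms, GS obtain numbers $v(x,c)$ such that theory $x$ is ranked by the sum of $v(x,c)$ over the cases $c$ in memory. They interpret $\exp v(x,c)$ as the probability of $c$ given $x$. These numbers need not sum to one, and in general no rescaling makes them do so (Proposition 3). They are also not unique: as GS observe, one may raise them all to a common positive power, or multiply them by case-dependent factors. Thus GS derive the product rule of probability, but not the sum rule.

**The prediction rule** Examples 2 and 3 point to the missing ingredient. Evidence can be joined by "or" as well as by "and". We therefore let the predictor rank theories given any *report* $E$, that is, any event concerning finitely many cases. The rule we seek is

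$$(\circ)\qquad x\succsim_E y\quad\text{iff}\quad P_x(E)\ge P_y(E),$$

where $P_x$ is the law of independent draws from a probability distribution $p_x$.

**Axiomatization of likelihood** Our two main axioms say that a comparison supported by two reports survives their conjunction, if they concern different cases, and their disjunction, if they are incompatible. We add order, initial indifference, continuity, and a moderation axiom for triples of theories. We also assume that the order of cases is irrelevant and that favorable evidence is divisible. For nontrivial rankings, these conditions are necessary and sufficient for $(\circ)$ with nonatomic $p_x$ (Theorem 1).

The distributions are countably additive and unique, even when there are only two theories. Every nonatomic i.i.d. model with at least two distributions is covered. Discrete models are covered once cases carry some continuous, possibly irrelevant, detail. By contrast, the diversity axiom of GS already fails for three possible biases of a coin, since the middle one is never strictly last.

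**Axiomatization of priors** A predictor may favor some theories before seeing any evidence. If any two or three theories can be brought into balance, and the axioms hold from every such point on, she ranks theories by prior times likelihood (Theorem 4). The prior is unique up to scale.

**Methodological remarks** The closest earlier works are GS and Gilboa and Schmeidler (2010), who add an a priori term to the sum. O'Callaghan (2019) weakens the diversity axiom. These papers derive additive scores, which are not normalized and have an arbitrary unit. Other work singles out the logarithm when distributions are already given, by locality (Bernardo (1979)) or by invariance to uninformative feedback (Whitmeyer (2026)). Cox (1946) starts from numerical plausibilities of propositions. Savage (1954) and Villegas (1964) derive probabilities from comparisons of acts or of events. Our predictor compares only theories, which are unstructured labels.

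Several ideas are borrowed. The disjunction axiom is a form of Savage's sure-thing principle, and is related to the averaging condition of Bolker (1966). Mu, Pomatto, Strack, and Tamuz (2024) combine additivity over independent risks with betweenness, for lotteries with known probabilities. Our proof uses Villegas' theorem, and the classical method of solving the sine addition law (see Stetkær (2013)).

Section 2 gives the model and the main theorem. Section 3 treats priors. Section 4 shows what happens when axioms are relaxed. All proofs are in the appendix.

## 2 Model and Result

### 2.1 The framework

Let $X$ be a set of at least two *theories*. Let $(C,\mathcal C)$ be a measurable space, whose points are the possible outcomes of a case. Write $\Omega=C^{\mathbb N}$, with coordinates $c_1,c_2,\dots$, and let $\Sigma_n$ be the $\sigma$-algebra generated by the first $n\ge1$ of them. A *report* is a member of $\mathcal E=\bigcup_n\Sigma_n$. The report $\Omega$ carries no information.

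For each report $E$ the predictor has a relation $\succsim_E$ on $X$, with asymmetric part $\succ_E$ and symmetric part $\approx_E$. The family $\{\succsim_E\}$ is *nontrivial* if $x\succ_E y$ for some $x,y,E$.

**Symmetry Assumption:** Permuting finitely many cases in a report does not change the ranking.

For $E\in\Sigma_n$ and $F\in\Sigma_m$, let $E\otimes F$ be the report that the first $n$ cases satisfy $E$ and the next $m$ satisfy $F$. Up to a permutation of cases, this operation does not depend on $n$, is commutative and associative, and has unit $\Omega$.

**Richness Assumption:** If $x\succ_E y$, then for every $i$ there is $A\in\mathcal C$ such that $x$ is strictly more plausible than $y$ given each of $E\cap\{c_i\in A\}$ and $E\cap\{c_i\notin A\}$.

In words, one can always ask a further question about a case such that neither answer changes the verdict.

### 2.2 The axioms

**A1 Order:** Each $\succsim_E$ is complete and transitive.

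**A2 Conjunction:** (a) All theories are tied given $\Omega$. (b) If $x\succsim_E y$ and $x\succsim_F y$, then $x\succsim_{E\otimes F}y$.

**A3 Disjunction:** If $E\cap F=\varnothing$, $x\succsim_E y$, and $x\succsim_F y$, then $x\succsim_{E\cup F}y$. The conclusion is strict if either premise is.

Write $E_k\to E$ if the indicators converge pointwise on $\Omega$.

**A4 Continuity:** If $E_k$ and $E$ are reports, $E_k\to E$, and $x\succ_E y$, then $x\succ_{E_k}y$ for all large $k$.

We denote by A4° the restriction of A4 to sequences that lie in a single $\Sigma_n$.

**A5 Moderation:** If $x\succ_E y\succ_E z$, then $y\succ_{E\otimes E^c}x$ or $y\succ_{E\otimes E^c}z$.

A2(b) is the weak half of the combination axiom. A3 is the reasoning of Example 2. To read A5, suppose that $E$ speaks most for $x$ and least for $z$. If $E$ occurs in one sample and fails in another, the intermediate theory should beat at least one of the extremes.

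### 2.3 The main result

For a probability $p$ on $(C,\mathcal C)$, the corresponding capital letter $P$ denotes the product measure $p^{\mathbb N}$.

**Theorem 1:** *Let $\{\succsim_E\}_{E\in\mathcal E}$ be nontrivial. The following are equivalent:*

*(i) Symmetry, richness, and A1–A5 hold.*

*(ii) There are nonatomic, countably additive probabilities $(p_x)_{x\in X}$ on $(C,\mathcal C)$ such that $(\circ)$ holds for all $x,y\in X$ and all $E\in\mathcal E$.*

***Furthermore**, the probabilities $p_x$ are unique.*

### 2.4 Notes on the proof

Fix two theories. Disjunction yields a signed measure $D$ whose sign gives their ranking. This does not yet separate $D$ into two probabilities, and nothing suggests independence.

Conjunction implies that a product of ties is a tie. From this we obtain a second signed measure $\mu$ and a number $\kappa$ such that

$$D(E\otimes F)=D(E)\mu(F)+\mu(E)D(F),\qquad \mu(E\otimes F)=\mu(E)\mu(F)+\kappa D(E)D(F).$$

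If $\kappa<0$, these are the addition formulas for sine and cosine. Repeating a favorable report then eventually makes it unfavorable, contrary to A2. If $\kappa=0$, then $D$ is a derivative, which A4 excludes. If $\kappa>0$, the two measures $\mu\pm\sqrt\kappa D$ are multiplicative, and A2 forces them to be nonnegative. They are the two likelihoods.

It remains to show that the distribution ascribed to a theory does not depend on its rival. Here the linear independence of distinct i.i.d. laws does the work of a diversity axiom.

### 2.5 Mathematical comments

The proof gives a formula for the probabilities, and the formula uses very small samples.

**Proposition 2** *Under the conditions of Theorem 1, let $p_x\neq p_y$. The comparisons of $x$ with $y$ given reports in $\Sigma_3$ determine both $p_x$ and $p_y$. Their comparisons given reports in $\Sigma_2$ do not.*

We can also say which rules of GS are likelihood rules. Let $T$ be a finite set of types of cases, and let $C=T\times[0,1]$. Identify a memory $(t_1,\dots,t_n)$ with the report that case $i$ has type $t_i$ for each $i\le n$. A matrix $v:X\times T\to\mathbb R$ ranks theories by $\sum_i v(x,t_i)$. It is *diversified* if every strict ordering of at most four theories is produced by some memory.

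**Proposition 3** *The rankings given by a diversified matrix $v$ extend to a family satisfying Theorem 1(i) if and only if there are $\lambda>0$ and $\beta\in\mathbb R^T$ such that*

$$\sum_{t\in T}\exp\big(\lambda v(x,t)+\beta_t\big)=1\qquad\text{for every }x\in X.$$

*If $|T|+1<|X|<\infty$, the matrices satisfying this condition have Lebesgue measure zero.*

## 3 Axiomatization of Bayesian Ranking

We now drop initial indifference. For a report $B$, define the *rankings after $B$* by $\succsim^B_E\;=\;\succsim_{B\otimes E}$. Conjunction and moderation are required only after evidence has offset any initial bias.

**A2′:** If $x\approx_B y$, the rankings after $B$ satisfy A2(b) on $\{x,y\}$.

**A5′:** If $x\approx_B y\approx_B z$, the rankings after $B$ satisfy A5 on $\{x,y,z\}$.

**A6 Balance:** For every set $Y$ of two or three theories there is a report $B$ that ties all members of $Y$, and such that for all distinct $x,y\in Y$ some report $E$ satisfies $x\succ^B_E y$.

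**Theorem 4:** *The following are equivalent:*

*(i) Symmetry, richness, A1, A2′, A3, A4, A5′, and A6 hold.*

*(ii) There are pairwise distinct nonatomic probabilities $(p_x)_{x\in X}$ and a function $\pi:X\to(0,\infty)$ such that, for all $x,y,E$,*

$$x\succsim_E y\quad\text{iff}\quad \pi(x)P_x(E)\ge\pi(y)P_y(E).$$

***Furthermore**, the $p_x$ are unique, and $\pi$ is unique up to a positive factor.*

For finite $X$, the rankings therefore determine a unique prior probability, a unique statistical model, and hence numerical posteriors and predictions. For infinite $X$, the weights $\pi$ need not be summable.

## 4 Discussion of the Axioms

**Continuity** A4 allows the reports $E_k$ to involve more and more cases. For two theories, this feature excludes exactly one other kind of rule. Let $p$ be a nonatomic probability on $C$, and let $\sigma\ne0$ be a nonatomic finite signed measure with $\sigma(C)=0$. Define

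$$S_{p,\sigma}(E)=\frac{d}{dt}\Big|_{t=0}(p+t\sigma)^n(E),\qquad E\in\Sigma_n.$$

The value does not depend on the choice of $n$. A *score rule* compares $x$ with $y$ by the sign of $S_{p,\sigma}(E)$. If $\sigma$ has density $s$ with respect to $p$, this is the sign of $\int_E\sum_{i\le n}s(c_i)\,dP$. The predictor adds up support as in GS, and averages over what the report leaves open, using a belief that she never revises. This is the sign of the score statistic of Rao (1948).

**Theorem 5:** *Let $|X|=2$ and let the family be nontrivial. Symmetry, richness, A1–A3, and A4° hold if and only if the family is a likelihood rule with nonatomic distributions or a score rule. No family is both.*

**Conjunction** GS note that a vague theory, such as "the coin is biased", can violate combination. For two theories, and given the other conditions, every violation is of this kind.

**Proposition 6** *Let $C$ be a standard Borel space and $X=\{x,y\}$. Let the family be nontrivial and satisfy symmetry, richness, A1, A2(a), A3, and A4. There are unique, mutually singular probabilities $\nu_x,\nu_y$ on the set of distributions on $C$ such that $x$ and $y$ are ranked by $\int P(E)\,d\nu_x(p)$ and $\int P(E)\,d\nu_y(p)$. A2(b) holds if and only if both are point masses.*

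**Disjunction** Take distinct nonatomic $p,q,r$, and compare two theories by the sign of $P(E)^2-Q(E)R(E)$. All conditions of Theorem 1(i) other than A3 hold. Lemma 6 below shows that this is not a likelihood rule.

A3 treats a report as nothing more than the fact that $E$ occurred. If an informant's choice of what to report is itself informative, that choice must be made part of the case.

**Moderation** Reversing all rankings preserves every other condition in Theorem 1(i). With three or more distinct distributions, A5 is what separates maximum from minimum likelihood.

**Symmetry and richness** These assumptions limit the scope of the results. Symmetry excludes time series. Richness makes each exact outcome a null event, so informative observations are sets of outcomes, such as measurements of finite precision. Discrete data can be accommodated as in Proposition 3. The distribution of the added detail is then derived along with everything else. We make no claim about rankings defined only on reports about a finite outcome space.

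## Appendix: Proofs

Measures on $\sigma$-algebras are finite and countably additive. A signed measure is nonatomic if its total variation is. Functions are simple, events are identified with their indicators, and $D(g)$ denotes an integral. The operation $\otimes$ extends bilinearly to functions. We use two classical results.

*Lyapunov's theorem* (see Dvoretzky, Wald, and Wolfowitz (1951)). Given finitely many nonatomic signed measures and a function $0\le g\le1$, some event has the same integral as $g$ under each measure.

*Villegas' theorem* (1964). Let $\succeq$ be a complete and transitive relation on a $\sigma$-algebra of subsets of $U$, with strict part $\succ$. Suppose that:

- $A\succeq\varnothing$ for all $A$, and $U\succ\varnothing$;
- $A\succeq A'$ iff $A\cup G\succeq A'\cup G$, whenever $G$ is disjoint from $A\cup A'$;
- $A_k\uparrow A$ and $A'\succeq A_k$ for all $k$ imply $A'\succeq A$;
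- every $A\succ\varnothing$ contains an $A_0$ with $A\succ A_0\succ\varnothing$.

Then $\succeq$ is represented by a countably additive probability.

### Proof of Theorem 1

**Part 1: (i) implies (ii).**

**Step 1: The sum rule.**

**Lemma 1** *Let $\Sigma$ be a $\sigma$-algebra on $\Omega$. Let $f:\Sigma\to\{-1,0,1\}$ take both values $\pm1$, and suppose that:*

*(a) $f(E\cup F)=\operatorname{sign}(f(E)+f(F))$ whenever $E,F$ are disjoint and $f(E)f(F)\ge0$;*

*(b) $E_k\to E$ and $f(E)\ne0$ imply $f(E_k)=f(E)$ for large $k$;*

*(c) every event of nonzero value is the union of two disjoint events of that value.*

*Then $f=\operatorname{sign}D$ for a signed measure $D$.*

**Proof:** By (c), an event of nonzero value contains an infinite disjoint sequence of events of that value. Disjoint sequences converge to $\varnothing$. Since both signs occur, (b) gives $f(\varnothing)=0$. By (a), adding or removing an event of value zero leaves $f$ unchanged. By (a) and (b), the conditions $f\ge0$ and $f\le0$ are each preserved by countable disjoint unions.

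**Claim 1** *Every disjoint family of events of nonzero value is countable.*

Suppose that uncountably many disjoint $E_\alpha$ have value $1$. Take a disjoint sequence $B_k$ of value $-1$. For each $\alpha$, (b) gives a $k$ with $f(E_\alpha\cup B_k)=1$. One $k$ serves infinitely many distinct indices $\alpha_j$. But $E_{\alpha_j}\cup B_k\to B_k$, contradicting (b). The other sign is symmetric. □

**Claim 2** *There is a partition $\Omega=U\cup V$ with $f\ge0$ on subevents of $U$ and $f\le0$ on subevents of $V$.*

Call an event positive if $f\ge0$ on all its subevents. Let $U$ be the union of a maximal disjoint family of positive events of value $1$. By Claim 1, $U$ is an event, and it is positive. Suppose that $E\subset V=U^c$ has value $1$. Let $W$ be the union of a maximal disjoint family of subevents of $E$ of value $-1$. Then $f(W)\le0$, so $E\setminus W$ has value $1$. It is also positive, contradicting maximality. □

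It follows that $f(U)=1$ and $f(V)=-1$. For the rest of this proof, $A$'s denote subevents of $U$ and $B$'s subevents of $V$. By (a), $f(A\cup B)$ is nondecreasing in $A$ and nonincreasing in $B$. Say that $A$ and $B$ *match* if $f(A\cup B)=0$.

**Claim 3** *If $f(A\cup B)\ge0$, some $A_0\subset A$ matches $B$. If $f(A\cup B)\le0$, some $B_0\subset B$ matches $A$.*

Consider disjoint families of subevents of $A$ of value $1$ such that removing finitely many members from $A\cup B$ always leaves $f\ge0$. Take a maximal one. It is countable, and by (b) removing all its members leaves an event $A_0\cup B$ with $f\ge0$. If this value were $1$, then $f(A_0)=1$. By (c) and (b), we could remove a further subevent of $A_0$ of value $1$ and keep the value $1$. By monotonicity this would enlarge the family. Hence $A_0$ matches $B$. The second statement is symmetric. □

In particular, matches can be *split*. If $A$ matches $B$ and $A_0\subset A$, then $A_0$ matches some $B_0\subset B$, and $A\setminus A_0$ matches $B\setminus B_0$. The same holds with the roles reversed.

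**Claim 4** *If $A$ and $A'$ match $B$, and $A'$ matches $B'$, then $A$ matches $B'$.*

The event $A\cap A'$ matches some $B_0\subset B$ and some $B_0'\subset B'$. Remove $A\cap A'$ from $A$ and $A'$, $B_0$ from $B$, and $B_0'$ from $B'$. This preserves the hypotheses and the value $f(A\cup B')$. So we may assume $A\cap A'=\varnothing$.

Similarly, $B\cap B'$ matches a subevent of $A$ and a subevent of $A'$. Removing these, we may also assume $B\cap B'=\varnothing$. Now $(A\cup B)\cup(A'\cup B')$ has value zero. Removing $A'\cup B$, which has value zero, leaves $A\cup B'$. □

Replacing $f$ by $-f$ if necessary, assume $f(\Omega)\le0$. Then $f(A\cup V)\le0$, so every $A$ has a match. Call two subevents of $U$ equivalent if they have a common match. By Claim 4, they then have the same matches. Define $A\succeq A'$ to mean that $A$ contains an event equivalent to $A'$. If $A'$ matches $B$, then

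$$A\succeq A'\iff f(A\cup B)\ge0,\qquad A'\succeq A\iff f(A\cup B)\le0.\tag{1}$$

The first equivalence follows from Claim 3 and monotonicity. For the second, $f(A\cup B)\le0$ iff $A$ matches a subevent of $B$. By splitting, this holds iff $A$ is equivalent to a subevent of $A'$.

We check Villegas' conditions. Completeness follows from (1). If $A\succeq A'\succeq A''$ and $B$ matches $A'$, then $A''$ matches some $B_0\subset B$, and $f(A\cup B_0)\ge f(A\cup B)\ge0$. This is transitivity. Taking $A'=B=\varnothing$ in (1) shows that $A\succeq\varnothing$, strictly iff $f(A)=1$.

For additivity, split a match of $A'\cup G$ into $B_1$ matching $A'$ and $B_2$ matching $G$. Then $f(A\cup G\cup B_1\cup B_2)=f(A\cup B_1)$, and (1) applies. Monotone continuity follows from (1) and (b). The last condition follows from (c) and additivity. Hence a probability $m^+$ on $U$ represents $\succeq$.

If $B$ has a match $A'$, put $m^-(B)=m^+(A')$. For such $B$, (1) gives

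$$f(A\cup B)=\operatorname{sign}\big(m^+(A)-m^-(B)\big).\tag{2}$$

By splitting, $m^-$ is defined and finitely additive on the subevents of such a $B$. It is countably additive there. Indeed, if $B_k\downarrow\varnothing$, choose decreasing matches $A_k$. Then (b) gives $f(\bigcap_kA_k)=0$, so $m^+(A_k)\to0$.

If $B$ has no match, then $f(U\cup B)=-1$, so $B$ contains a match of $U$. Starting from $V$, remove matches of $U$ until the remainder has a match. This process stops, because infinitely many disjoint matches $B_k$ would satisfy $U\cup B_k\to U$, contradicting (b). Thus $V$ is a finite disjoint union of events that have matches. Summing over these pieces extends $m^-$ to a measure on $V$.

Finally, let $B$ have no match, and let $B_0\subset B$ match $U$. Then $f(B\setminus B_0)=-1$. Some piece of $B\setminus B_0$ has value $-1$, so $m^-(B\setminus B_0)>0$ by (2). Hence $m^-(B)>1$, and both sides of (2) equal $-1$ for every $A$. Take $D=m^+-m^-$. □

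**Lemma 2** *Let $D_1,\dots,D_k,\nu$ be nonatomic signed measures. Suppose that some function $0<b<1$ satisfies $D_i(b)=0$ for all $i$. If $\nu$ vanishes on every event on which all $D_i$ vanish, then $\nu$ is a linear combination of the $D_i$.*

**Proof:** Let $D_i(h)=0$ for all $i$. For small $|\varepsilon|$ we have $0<b+\varepsilon h<1$, so Lyapunov's theorem gives $\nu(b+\varepsilon h)=0$. Hence $\nu(h)=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. □

If all $D_i(\Omega)=0$, one may take $b=1/2$. If $k=1$ and $D_1$ takes both signs, one may take a small multiple of $1+t1_E$, for suitable $E$ and $t\ge0$.

Call $D:\mathcal E\to\mathbb R$ a *gauge* if it is nonzero, invariant under permutations of cases, and $E\mapsto D(E\otimes F)$ is a nonatomic signed measure on each $\Sigma_n$, for every report $F$. It *represents* $(x,y)$ if it is positive, zero, or negative according as $x\succ_E y$, $x\approx_E y$, or $y\succ_E x$.

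**Lemma 3** *Assume symmetry, richness, A1, A3, and A4°. Suppose that each of $x,y$ is strictly above the other given some report. Then a gauge $D$ represents $(x,y)$. Any function that has the same signs, and is a signed measure on each $\Sigma_n$, is a positive multiple of $D$. If A4 holds, $D$ is bounded.*

**Proof:** For large $n$, both signs occur in $\Sigma_n$, and Lemma 1 gives a representing signed measure there. Richness, with $i=1$, makes any such measure nonatomic. By Lemma 2 it is unique up to a positive factor. We can therefore scale these measures to agree, obtaining $D$.

By symmetry and uniqueness, a transposition of cases multiplies $D$ by some $\lambda>0$. Since $\lambda^2=1$, $D$ is invariant. Richness applied to $E\otimes F$, with $i=1$, shows that $D(\cdot\otimes F)$ has no atoms.

Suppose that $D$ is unbounded. If it is unbounded on the subreports of $W$, then $W$ splits into two reports on both of which $|D|$ is as large as we wish, and $D$ is unbounded on the subreports of one of them. Iterating gives disjoint $E_k$ with $|D(E_k)|\to\infty$. Passing to a subsequence, and exchanging $x$ and $y$ if necessary, assume $D(E_k)\to+\infty$.

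Take disjoint $B_1,B_2$ with $D(B_1),D(B_2)<0$. Along a subsequence, either $D(E_k\setminus B_1)\to\infty$ or $D(E_k\cap B_1)\to\infty$. In the first case $B_1\cup E_k\to B_1$ violates A4. In the second, $B_2\cup(E_k\cap B_1)\to B_2$ does. □

**Step 2: The product rule.**

**Lemma 4** *Let $D$ be a gauge with $D(\Omega)=0$. Suppose that $\{E:D(E)\ge0\}$ and $\{E:D(E)\le0\}$ are both closed under $\otimes$. Then either $D=c(P-Q)$, with $c>0$ and distinct nonatomic probabilities $p,q$, or $D=S_{p,\sigma}$ for some $p,\sigma$ as in Section 4.*

**Proof:** If $D(E)=D(F)=0$, then $D(E\otimes F)=0$. Applying Lemma 2 to the first factor and then to the second, we obtain the same for functions:

$$D(g)=D(h)=0\ \Longrightarrow\ D(g\otimes h)=0.\tag{3}$$

Choose a function $e$ with $D(e)=1$. Subtracting a constant $t$ from $e$ preserves $D(e)$ and lowers $D(e\otimes e)$ by $2t$. So we may assume $D(e\otimes e)=0$. Define

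$$\mu(g)=D(e\otimes g),\qquad \kappa=D(e\otimes e\otimes e).$$

Then $\mu$ is a nonatomic signed measure on each $\Sigma_n$, and $\mu(\Omega)=1$. Applying (3) to $g-D(g)e$ and $h-D(h)e$ gives

$$D(g\otimes h)=D(g)\mu(h)+\mu(g)D(h).\tag{4}$$

Equation (4) for the pair $(e\otimes e,g)$ gives $\mu(e\otimes g)=\kappa D(g)$. For the pair $(e\otimes g,h)$ it then gives

$$\mu(g\otimes h)=\mu(g)\mu(h)+\kappa D(g)D(h).\tag{5}$$

By (4) and (5), $\mu+sD$ is multiplicative under $\otimes$ for each complex $s$ with $s^2=\kappa$. Note also that $D$ takes both signs, because $D(E^c)=-D(E)$.

*Case 1: $\kappa<0$.* Take $D(E)>0$. The number $\mu(E)+i\sqrt{-\kappa}\,D(E)$ lies in the open upper half-plane, so one of its powers lies in the open lower half-plane. Thus $D(E^{\otimes k})<0$ for some $k$, a contradiction.

*Case 2: $\kappa>0$.* Put $P=\mu+\sqrt\kappa D$ and $Q=\mu-\sqrt\kappa D$. Both are multiplicative, have total mass one, and satisfy $P-Q=2\sqrt\kappa D$. We show that they are nonnegative.

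Take disjoint $A_k$ in some $\Sigma_n$ with $D(A_k)>0$. Since $P(A_k)$ and $Q(A_k)$ tend to zero, $H=A_k^c$ satisfies $0<P(H)<Q(H)$ for large $k$. Suppose that $Q(E)<0$. For large $j$, the report $F=E\otimes H^{\otimes j}$ satisfies $Q(F)<0$ and $|P(F)|<|Q(F)|$. Hence $D(F)>0$, whereas

$$2\sqrt\kappa\,D(F\otimes F)=P(F)^2-Q(F)^2<0.$$

This is a contradiction. So $Q\ge0$, and symmetrically $P\ge0$. By multiplicativity on rectangles, $P$ and $Q$ are the products of their one-case marginals $p$ and $q$. These are nonatomic, and they are distinct because $D\ne0$.

*Case 3: $\kappa=0$.* Now $\mu$ is multiplicative. Suppose that $\mu(E)<0$. If $D(E)\ne0$, then $D(E\otimes E)=2\mu(E)D(E)$ has the sign opposite to that of $D(E)$. If $D(E)=0$, then $D(E\otimes F)=\mu(E)D(F)<0$ whenever $D(F)>0$. Both are impossible. Hence $\mu=p^{\mathbb N}$ for a nonatomic probability $p$.

Let $\sigma$ be the one-case marginal of $D$. By (4),

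$$D(A_1\otimes\dots\otimes A_n)=\sum_i\sigma(A_i)\prod_{j\ne i}p(A_j)\qquad(A_i\in\Sigma_1).$$

Thus $D=S_{p,\sigma}$, and $\sigma\ne0$. □

**Lemma 5** *$S_{p,\sigma}$ is unbounded on $\mathcal E$.*

**Proof:** Choose $A$ with $\sigma(A)\ne0$, and let $\theta=p(A)$. The report that at least $j+1$ of the first $n+1$ cases lie in $A$ has value

$$\sigma(A)\,(n+1)\binom nj\theta^j(1-\theta)^{n-j}.$$

By Chebyshev's inequality, the largest of the binomial probabilities is at least $3/(8\sqrt n+4)$. □

**Step 3: Many theories.**

**Lemma 6** *If $p_1,\dots,p_k$ are distinct probabilities, then $P_1,\dots,P_k$ are linearly independent on $\mathcal E$. If they are also nonatomic, every point of $(0,1)^k$ equals $(P_1(E),\dots,P_k(E))$ for some report $E$.*

**Proof:** Finitely many members of $\mathcal C$ distinguish the $p_i$. By the law of large numbers, there are disjoint reports $R_1,\dots,R_k$ for which the matrix $(P_i(R_j))$ is arbitrarily close to the identity. This gives independence. A given point of $(0,1)^k$ is then the vector of integrals of $\sum_ja_j1_{R_j}$, with all $a_j\in[0,1]$, once the matrix is close enough to the identity. Apply Lyapunov's theorem. □

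Identify theories that are tied given every report. By A1 this is harmless, and at least two theories remain. If $x\succ_E y$, then A2(a) and A3 give $y\succ_{E^c}x$. By Lemmas 3–5, each pair of distinct theories is therefore represented by

$$D^{xy}=P^{xy}-P^{yx},$$

where $P^{xy}\ne P^{yx}$ are i.i.d. laws with nonatomic marginals. We must show that $P^{xy}=P^{xz}$ for distinct $x,y,z$.

By transitivity, whenever two of $D^{xy},D^{yz},D^{zx}$ vanish on a report, so does the third. By Lemma 2, each is a linear combination of the other two on every $\Sigma_n$. Their span is finite-dimensional, so restriction to $\Sigma_n$ is injective on it for large $n$. Hence each is a linear combination of the other two on $\mathcal E$.

Suppose that two of them are proportional. Then all three are. By Lemma 6, choose $E$ with $P^{xy}(E)=2/3$ and $P^{yx}(E)=1/3$. The three theories are strictly ordered given $E$, and all are tied given $E\otimes E^c$. This violates A5.

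Thus the three unordered pairs of laws are distinct, and the three gauges satisfy a linear relation with no zero coefficient. By linear independence, each law that occurs belongs to at least two pairs. So exactly three laws occur, and the pairs form a triangle. Let $P_x$ be the law common to the pairs for $\{x,y\}$ and $\{x,z\}$, and define $P_y,P_z$ likewise. There are signs $\epsilon_i=\pm1$ with

$$D^{xy}=\epsilon_1(P_x-P_y),\qquad D^{yz}=\epsilon_2(P_y-P_z),\qquad D^{zx}=\epsilon_3(P_z-P_x).$$

Choose $E$ with $P_x(E)=P_y(E)\ne P_z(E)$. Since $x\approx_E y$, transitivity gives $\epsilon_2=\epsilon_3$. In the same way, all three signs are equal.

Suppose that they equal $-1$. Choose $E$ with probabilities $1/3,1/2,2/3$ under $P_x,P_y,P_z$. Then $x\succ_E y\succ_E z$. The probabilities of $E\otimes E^c$ are $2/9,1/4,2/9$, so $y$ is last given that report, contrary to A5.

Hence all signs equal $1$, and Lemma 6 gives $P^{xy}=P^{xz}=P_x$. This proves (ii).

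**Part 2: (ii) implies (i).** Symmetry and A1–A3 are immediate. A4 follows from dominated convergence, and A5 from the strict concavity of $t(1-t)$. The signed measure $A\mapsto(P_x-P_y)(E\cap\{c_i\in A\})$ is absolutely continuous with respect to $p_x+p_y$, and hence nonatomic. Halving it by Lyapunov's theorem gives richness.

**Part 3: Uniqueness.** Given $x$, nontriviality and A1 provide a $y$ that is not always tied with $x$. By Lemma 3, a second representation satisfies $P'_x-P'_y=\lambda(P_x-P_y)$ with $\lambda>0$. Lemma 6 gives $p'_x=p_x$. □□

### Proof of Proposition 2

By Lemma 2, the comparisons on $\Sigma_3$ determine $D=c(P_x-P_y)$ there, up to the factor $c>0$. Choose a function $e$ of one case with $D(e)=1$ and $D(e\otimes e)=0$. Then $p_x(e)=-p_y(e)=1/(2c)$. Direct substitution shows that, whatever $c$ is, $p_x(A)$ and $p_y(A)$ are respectively

$$D(e\otimes A)\pm\sqrt{D(e\otimes e\otimes e)}\;D(A).$$

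For the second statement, put $m=(p_x+p_y)/2$ and $d=(p_x-p_y)/2$. For $0<t\le1$, the measures $m\pm td$ are nonatomic probabilities. Their two-case laws differ by $2t(m\otimes d+d\otimes m)$, whose sign does not depend on $t$. □

### Proof of Proposition 3

If the condition holds, let $p_x$ give type $t$ probability $\exp(\lambda v(x,t)+\beta_t)$, with an independent uniform second coordinate.

Conversely, apply Theorem 1 to the extension. Fix $x\ne y$ and a type $t$. By diversity some memory ranks $x$ strictly above $y$. Sufficiently many copies of it still do so after a case of type $t$ is added. Hence $p_x(t)>0$, and $\log p_x(t)$ is a second real matrix representing the rankings given memories. The uniqueness theorem of GS states that any matrix giving the same rankings as a diversified $v$ has the form $\lambda v(x,t)+\beta_t$, with $\lambda>0$. The condition follows.

The matrices that satisfy the condition are a smooth image of a manifold of dimension $|X|(|T|-1)+|T|+1$. This is less than $|X||T|$ when $|X|>|T|+1$. □

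### Proof of Theorem 4

Assume (i) and fix $x\ne y$. By A6 and Lemma 3, a bounded gauge $D$ represents $(x,y)$. Write $D_B=D(B\otimes\cdot)$. If $D(B)=0$, then A2′ and Lemmas 4 and 5 show that either $D_B=0$ or

$$D_B=c_B(P_B-Q_B),$$

with $c_B>0$ and distinct i.i.d. laws $P_B,Q_B$ that have nonatomic marginals. By A6, the second alternative holds for some $B_0$. Scale $D$ so that $D_{B_0}=P-Q$.

Suppose that $D(B)=0$ and $P(B),Q(B)>0$. Then

$$D_B(B_0\otimes\cdot)=D_{B_0}(B\otimes\cdot)=P(B)P-Q(B)Q.$$

Hence $D_B\ne0$, and the left side equals $c_B\big(P_B(B_0)P_B-Q_B(B_0)Q_B\big)$. By Lemma 6, $P_B=P$ and $Q_B=Q$. So $D_B$ is a multiple of $P-Q$.

Fix a function $g$ with $P(g)=Q(g)$, and put $\nu=D(\cdot\otimes g)$. We have shown that $\nu(B)=0$ whenever $D(B)=0$ and $P(B),Q(B)>0$. Let $D(h)=0$, and choose $0<b<1$ with $D(b)=0$. For small $|\varepsilon|$, apply Lyapunov's theorem to $b+\varepsilon h$ and the measures $D,P,Q,\nu$, on a sufficiently large $\Sigma_n$. It gives $\nu(b+\varepsilon h)=0$, and so $\nu(h)=0$. Thus $\nu=\lambda D$ for some $\lambda$.

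Evaluate this identity at $B_0\otimes E$, where $P(E)\ne Q(E)$. We obtain $\lambda=P(g)$. Evaluating it at $\Omega$ then gives $D(g)=D(\Omega)P(g)$. Hence $D-D(\Omega)P$ vanishes on the kernel of $P-Q$, and $D=aP-a'Q$ for some numbers $a,a'$. Since $D_{B_0}=P-Q$, we have $aP(B_0)=a'Q(B_0)=1$, so $a,a'>0$. Every pair is therefore represented by a gauge

$$a^{xy}P^{xy}-a^{yx}P^{yx},\qquad a^{xy},a^{yx}>0.$$

Now take distinct $x,y,z$ and a report $B$ as in A6. The rankings after $B$, restricted to these three theories, satisfy Theorem 1(i). They are represented on $(x,y)$ by

$$a^{xy}P^{xy}(B)\,P^{xy}-a^{yx}P^{yx}(B)\,P^{yx}.$$

By A6 the two coefficients are equal and positive. Theorem 1, with uniqueness applied to each pair, gives $P^{xy}=P^{xz}$. Call this law $P_x$. Moreover, $a^{xy}/a^{yx}=P_y(B)/P_x(B)$, so these ratios multiply to one around every triple. Fix $x_0$, and put $\pi(x_0)=1$ and $\pi(x)=a^{xx_0}/a^{x_0x}$. This proves (ii). Uniqueness follows from Lemmas 3 and 6.

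Conversely, assume (ii). Symmetry, richness, A1, A3, and A4 follow as before. If some theories are tied given $B$, they share a value of $\pi(x)P_x(B)$. After $B$ they are always tied if this value is zero, and are ranked by likelihood otherwise. This gives A2′ and A5′. For small $\varepsilon>0$, Lemma 6 provides a $B$ with $P_x(B)=\varepsilon/\pi(x)$ for all $x\in Y$, which gives A6. □

### Proof of Theorem 5

Lemmas 3 and 4 give the two forms. Likelihood rules satisfy the conditions by Theorem 1. A score rule satisfies A2 because $S_{p,\sigma}(\Omega)=0$ and (4) holds with $\mu=P\ge0$. Its remaining properties follow as in Part 2, because $S_{p,\sigma}$ is a symmetric signed measure on each $\Sigma_n$, dominated by a product of copies of the nonatomic measure $p+|\sigma|$. The representing gauge is unique up to scale. It is bounded for a likelihood rule and unbounded for a score rule, so no family is both. □

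### Proof of Proposition 6

By A2(a) and A3 both signs occur, so Lemma 3 gives a bounded gauge $D$. Put $D^+(E)=\sup\{D(F):F\in\mathcal E,\ F\subset E\}$. On $\Sigma_n$, this is the bounded increasing limit, as $m\to\infty$, of the positive parts of $D|_{\Sigma_m}$. Hence $D^+$ and $D^+-D$ are symmetric, nonnegative, and countably additive on each $\Sigma_n$. By Kolmogorov's theorem they extend to exchangeable measures on $\Omega$.

By de Finetti's theorem (Hewitt and Savage (1955)), each is a unique mixture of i.i.d. laws. Thus $D=\int P\,d\nu(p)$ for a unique signed measure $\nu$, which is nonzero and has total mass zero. Its normalized positive and negative parts are $\nu_x$ and $\nu_y$. They are unique because $D$ is unique up to scale.

Point masses clearly satisfy A2(b). The converse follows from Theorem 1 and uniqueness, since A5 is vacuous for two theories. □
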